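# A Short Proof of the Optimal Bit Complexity of Circulant Binary Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant binary embedding (CBE) maps a unit vector to $k$ bits by flipping the signs of its coordinates at random, multiplying by a Gaussian circulant matrix, and keeping the signs of $k$ outputs. Kim, Kim, and Choi (2018) showed that $k=\mathcal O(\epsilon^{-2}\log n)$ bits preserve the angles among $n$ points of small infinity norm up to distortion $\epsilon$. Their proof, like its predecessors, orthogonalizes the cyclic shifts of the data and then controls the resulting changes in vectors and angles. We give a short, self-contained proof without these steps. Writing the projections as the square root of their covariance applied to a standard Gaussian vector couples CBE directly with unstructured embedding. The coupling error is controlled by the inequality $|\sqrt\lambda-1|\le|\lambda-1|$. The proof has explicit constants and uses only two of the four inequalities in the original hypothesis.

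Table 1: Analyses of CBE for $n$ points and distortion $\epsilon$. Oymak uses a Gaussian diagonal in place of random signs.

| Analysis | Bit complexity | Treatment of dependence |
|---|---|---|
| (Yu et al. 2015) | $\mathcal O(\epsilon^{-2}\log^2 n)$ | orthogonal decomposition of shifts |
| (Oymak 2016) | $\mathcal O(\epsilon^{-3}\log n)$ | orthogonal decomposition, spectral bound |
| (Kim, Kim, and Choi 2018) | $\mathcal O(\epsilon^{-2}\log n)$ | extension of Oymak's argument |
| This paper | $\mathcal O(\epsilon^{-2}\log n)$ | square root of the covariance |

## Introduction

A binary embedding (BE) represents points on a sphere by bit strings whose Hamming distances estimate the angles between the points. The standard construction takes the signs of independent Gaussian projections (Charikar 2002). It needs $\mathcal O(\epsilon^{-2}\log n)$ bits, which is optimal for data-oblivious embeddings (Yi, Caramanis, and Price 2015), but it stores and applies a dense matrix. CBE (Yu et al. 2014) uses a circulant matrix instead, and needs only $\mathcal O(d)$ space and $\mathcal O(d\log d)$ time in dimension $d$.

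All bits of CBE come from one Gaussian vector, so they are dependent. For well-spread data, Yu et al. (2015) and Oymak (2016) obtained the near-optimal bounds in Table 1. Dirksen and Stollenwerk (2016) proved variance bounds without a spreading assumption. The optimal bit complexity for well-spread data is Theorem 2 of Kim, Kim, and Choi (2018), and this paper reproves that theorem.

- The proof needs no orthogonal decomposition, no estimate of singular values, and no perturbation bound for angles. Apart from elementary facts about Gaussian variables, it quotes only the bounded differences inequality.
- The theorem is obtained in full, including its success probability $1-\exp(-c_5\epsilon^2k)$, under weaker hypotheses and for any choice of the $k$ output coordinates.

## Background

This section defines the two embeddings and states the facts we use. Logarithms are natural, $d\ge2$, and $\theta_{x,y}\in[0,\pi]$ is the angle between $x$ and $y$.

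### Binary Embedding: Unstructured Projection

Let $G\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1)$ entries. The unstructured embedding is $h(x)=\operatorname{sgn}(G^\top x)$, with $\operatorname{sgn}(0)=1$.

**Definition 1.** *Let $d_H$ denote the fraction of positions in which two codes differ. A map $h$ is an $\epsilon$-distortion binary embedding of $\mathcal D\subset\mathcal S^{d-1}$ if*
$$\left|d_H(h(x),h(y))-\frac{\theta_{x,y}}{\pi}\right|\le\epsilon\qquad\text{for all }x,y\in\mathcal D.$$

The projection of a standard Gaussian vector $w$ onto a plane has a uniformly distributed direction. Hence, for unit vectors $x,y$ (Goemans and Williamson 1995; Charikar 2002),
$$\mathbb P\left[\operatorname{sgn}(w^\top x)\ne\operatorname{sgn}(w^\top y)\right]=\theta_{x,y}/\pi. \tag{1}$$

We also use the bounded differences inequality (McDiarmid 1989). Let $f$ be a function of independent random variables that changes by at most $a_j$ when only the $j$-th variable is changed. Then, for $t>0$,
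$$\mathbb P[f-\mathbb Ef>t]\le\exp\Big(-2t^2\Big/\sum_ja_j^2\Big), \tag{2}$$
and the same holds for $-f$. For an average of $k$ independent indicators the bound is $\exp(-2t^2k)$, which is Hoeffding's inequality. This gives the classical benchmark.

**Theorem 1.** *If $|\mathcal D|=n$ and $k\ge2\epsilon^{-2}\log n$, then $h$ is an $\epsilon$-distortion binary embedding of $\mathcal D$ with probability at least $1-\exp(-\epsilon^2k)$.*

*Proof.* By Eqs. 1 and 2, the probability that some pair fails is at most $n^2e^{-2\epsilon^2k}\le e^{-\epsilon^2k}$. □

### Circulant Binary Embedding: Structured Projection

Index coordinates by $\mathbb Z_d$, and let $S$ be the cyclic shift, $(Sv)_j=v_{j+1}$. Let $g\sim\mathcal N(0,I_d)$. Let $D$ be diagonal, with independent uniform signs $\xi_j$ as its entries, independent of $g$. The circulant matrix $G_c$ has entries $(G_c)_{jl}=g_{j-l}$, so $(G_c^\top Dx)_l=g^\top S^lDx$. For a set $\Omega\subset\mathbb Z_d$ of $k\le d$ coordinates, CBE is
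$$h^C(x)=\big(\operatorname{sgn}(g^\top S^lDx)\big)_{l\in\Omega}. \tag{3}$$
Our bounds hold for every fixed $\Omega$. They therefore cover both the first $k$ coordinates and a random set drawn independently of $(g,D)$.

## Motivation

Fix two points $x,y$. If the pairs $(S^lDx,S^lDy)$ spanned mutually orthogonal subspaces, different positions of the code would be independent and the proof of Theorem 1 would apply. The random signs make these pairs nearly orthogonal. Oymak (2016) and Kim, Kim, and Choi (2018), following Yu et al. (2015), make them exactly orthogonal by subtracting from each pair its projection onto the earlier pairs. This creates two tasks.

- **Bounding the projections.** A vector can have small inner products with the columns of an ill-conditioned matrix and still have a large projection onto their span. Oymak's projection bound (his Lemma 5.1) goes through the singular values of the matrix of shifts. His estimate of these (Theorem 4.2) uses the Hanson–Wright inequality, trace moments, and bounds for random submatrices. Corollary 1 of Kim, Kim, and Choi is modeled on this projection bound.
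- **Restoring the angles.** The subtraction changes the angle within each pair, so a perturbation lemma is needed before Hoeffding's inequality can be used. This is Lemma 1 of Kim, Kim, and Choi.

Neither task arises with the square root of the covariance. No matrix is inverted, so the covariance may even be singular. The independent bits used for comparison have exactly the right disagreement probability.

Several ingredients are borrowed. The bound on inner products of shifts is Lemma 7 of Yu et al. (2015), and we reprove it in the Appendix. Comparing signs outside a small margin also comes from the earlier analyses of CBE. The square-root representation of a Gaussian vector is standard, and corresponds geometrically to the symmetric orthogonalization of Löwdin (1950). Our contribution is to observe that it reduces the coupling error for CBE directly to inner products of shifts.

Covariance arguments also appear in related problems. Barber and Kolar (2018) and Zou and Vershynin (2026) prove concentration for signs of a Gaussian vector with well-conditioned covariance. Korakitis and Nakos (2026) analyze a Hadamard-based one-bit estimator through operator norm bounds on its covariance. The proof below needs no spectral information of this kind.

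## Main Results for Optimal Bit Complexity

The hypothesis of Kim, Kim, and Choi (2018) is the following.

**Condition 1.** *Let $\mathcal D=\{x_1,\dots,x_n\}\subset\mathcal S^{d-1}$ with $n>d$, and put $\rho=\max_i\|x_i\|_\infty$. Assume that*

- (C1) $k\ge c_1\epsilon^{-2}\log n$,
- (C2) $c_2\epsilon k\rho\log d<1$,
- (C3) $c_3\rho k<\epsilon$,
- (C4) $c_4k^3\rho^2\epsilon^2<1$.

They leave the constants unspecified. We allow any $c_2,c_3\ge0$ and any $c_4>0$, and give admissible values of $c_1$ and $c_5$.

**Theorem 2.** *Let $c_4>0$ and $\gamma=\min\{1/8,\sqrt{c_4}/32\}$. Let $c_1\ge12/\gamma$ and $c_5=\gamma/2$. If $\epsilon\in(0,1)$ and Condition 1 holds, then with probability at least $1-\exp(-c_5\epsilon^2k)$,*
$$\left|d_H\big(h^C(x_i),h^C(x_j)\big)-\frac{\theta_{x_i,x_j}}{\pi}\right|\le\epsilon\qquad\text{for all }x_i,x_j\in\mathcal D.$$
*The conclusion also holds without (C2) and (C3).*

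The only lower bound on $k$ is (C1), so the bit complexity is $\mathcal O(\epsilon^{-2}\log n)$. For example, $c_4=16$ permits $c_1=96$ and $c_5=1/16$. The proof follows a brief discussion of the hypothesis.

### Discussion on Condition 1

For $k$ of order $\epsilon^{-2}\log n$, (C4) asks that $\rho$ be at most of order $\epsilon^2(\log n)^{-3/2}$. Inequality (C3) asks for order $\epsilon^3(\log n)^{-1}$. Dropping (C3) therefore admits more datasets when $\epsilon$ is small compared with $(\log n)^{-1/2}$.

The assumption $n>d$, printed as $N>d$ in the original, serves only to absorb a factor $k^2$ in the last union bound. A remark after the proof shows that (C3) can replace it.

### Proof of Main Theorem 2

Fix $x,y\in\mathcal D$. Choose $U\in\mathbb R^{d\times2}$ with orthonormal columns $u_1,u_2$ whose span contains $x$ and $y$. Set
$$A=\big[\,S^lDU\,\big]_{l\in\Omega}\in\mathbb R^{d\times2k},\qquad\Sigma=A^\top A.$$
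View $\mathbb R^{2k}$ as $k$ blocks of size two, indexed by $\Omega$. For $v\in\{x,y\}$, let $v^{(l)}\in\mathbb R^{2k}$ equal $U^\top v$ in block $l$ and zero elsewhere. Then $Av^{(l)}=S^lDv$.

**Definition 2.** *Let $w\sim\mathcal N(0,I_{2k})$ be independent of $D$, and let $\Sigma^{1/2}$ be the positive semidefinite square root of $\Sigma$. For $l\in\Omega$ and $v\in\{x,y\}$, put*
$$Z^C_l(v)=w^\top\Sigma^{1/2}v^{(l)},\qquad Z_l(v)=w^\top v^{(l)}.$$

The first family represents CBE. Given $D$, both $\Sigma^{1/2}w$ and $A^\top g$ have law $\mathcal N(0,\Sigma)$. So the variables $Z^C_l(v)$ have the same joint law as the projections $g^\top Av^{(l)}=g^\top S^lDv$ in Eq. 3.

The second family represents unstructured BE. The pair $(Z_l(x),Z_l(y))$ depends only on block $l$ of $w$, so these $k$ pairs are independent. The vectors $x^{(l)},y^{(l)}$ have unit length and angle $\theta_{x,y}$, so each $Z_l(v)$ is standard normal and Eq. 1 applies.

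The two families are uniformly close.

**Lemma 1.** *For every $\delta>0$,*
$$\mathbb P\Big[\max_{l\in\Omega,\ v\in\{x,y\}}\big|Z^C_l(v)-Z_l(v)\big|>\delta\Big]\le8k^2\exp\Big(-\frac{\delta}{8\rho\sqrt k}\Big).$$

*Proof.* Given $D$, the difference $Z^C_l(v)-Z_l(v)$ is a centered Gaussian variable of variance $\|(\Sigma^{1/2}-I)v^{(l)}\|_2^2$. We have
$$\big\|(\Sigma^{1/2}-I)v^{(l)}\big\|_2^2\ \le\ \big\|(\Sigma-I)v^{(l)}\big\|_2^2\ =\sum_{m\in\Omega\setminus\{l\}}\ \sum_{r=1}^2\big(u_r^\top DS^{l-m}Dv\big)^2. \tag{4}$$
For the inequality, expand $v^{(l)}$ in an orthonormal eigenbasis of $\Sigma$ and use $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$. For the equality, note that block $m$ of $\Sigma v^{(l)}$ is $U^\top DS^{l-m}Dv$, which equals $U^\top v$ when $m=l$.

As $l$ and $v$ vary, Eq. 4 involves at most $4k(k-1)$ inner products. By Lemma 2 in the Appendix, each exceeds $t>0$ in absolute value with probability at most $2e^{-t^2/(8\rho^2)}$. Given any $D$ for which none does, each of the $2k$ differences has variance at most $2kt^2$. By the Gaussian tail bound, it then exceeds $\delta$ in absolute value with probability at most $2e^{-\delta^2/(4kt^2)}$. The probability in the lemma is therefore at most
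$$8k(k-1)\,e^{-t^2/(8\rho^2)}+4k\,e^{-\delta^2/(4kt^2)}.$$
Taking $t^2=\rho\delta/\sqrt k$ gives the claim. □

*Proof of Theorem 2.* Put $\delta=\epsilon/4$ and define
$$B_l=\mathbf 1\big[\operatorname{sgn}Z_l(x)\ne\operatorname{sgn}Z_l(y)\big],\qquad M_l=\mathbf 1\big[\min\{|Z_l(x)|,|Z_l(y)|\}\le\delta\big].$$
Define $B^C_l$ like $B_l$, with $Z^C$ in place of $Z$. Let a bar denote the average over $l\in\Omega$. Then $\bar B^C$ has the law of $d_H(h^C(x),h^C(y))$.

The $B_l$ are independent with mean $\theta_{x,y}/\pi$. The $M_l$ are independent with mean at most $4\delta/\sqrt{2\pi}\le2\delta$. By Hoeffding's inequality, except with probability $3e^{-2\delta^2k}$,
$$|\bar B-\theta_{x,y}/\pi|\le\delta\qquad\text{and}\qquad\bar M\le3\delta. \tag{5}$$

Suppose that Eq. 5 holds and that all differences in Lemma 1 are at most $\delta$. If $M_l=0$, then $Z^C_l(v)$ and $Z_l(v)$ have the same sign for both choices of $v$. Thus $|B^C_l-B_l|\le M_l$ for every $l$, and $|\bar B^C-\theta_{x,y}/\pi|\le4\delta=\epsilon$. We conclude that
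$$\mathbb P\left[\Big|d_H\big(h^C(x),h^C(y)\big)-\frac{\theta_{x,y}}\pi\Big|>\epsilon\right]\le3\exp\Big(-\frac{\epsilon^2k}{8}\Big)+8k^2\exp\Big(-\frac{\epsilon}{32\rho\sqrt k}\Big). \tag{6}$$

Inequality (C4) says exactly that $\epsilon/(\rho\sqrt k)>\sqrt{c_4}\,\epsilon^2k$. So the right side of Eq. 6 is at most $11k^2e^{-\gamma\epsilon^2k}$. Since $k\le d<n$ and $n\ge3$, the probability that some pair fails is at most
$$\binom n2\,11k^2e^{-\gamma\epsilon^2k}\le n^6e^{-\gamma\epsilon^2k}\le e^{-\gamma\epsilon^2k/2}.$$
The last step uses (C1) with $c_1\ge12/\gamma$. □

**Remark.** If (C3) holds with $c_3>0$, any $n\ge2$ is allowed, with different constants. Indeed, $z=\epsilon/(32\rho\sqrt k)$ then exceeds $c_3\sqrt k/32$, so $8k^2e^{-z/2}\le K$ for a constant $K$ depending only on $c_3$. By (C4), the right side of Eq. 6 is at most $(3+K)e^{-\gamma\epsilon^2k/2}$. The union bound gives the theorem with $c_5=\gamma/4$ whenever $c_1\ge(4/\gamma)\big(2+\log_2(3+K)\big)$.

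## Conclusions

For any two well-spread points, the circulant projections can be coupled with independent Gaussian projections, with errors on the scale $\rho\sqrt k$. The theorem of Kim, Kim, and Choi then follows by counting the projections that lie near zero. The argument also explains their condition (C4): it makes the exponent in the coupling bound at least of the order $\epsilon^2k$ that appears for independent bits.

## Appendix

The following is the two-sided form of Lemma 7 of Yu et al. (2015); compare Lemma 2 of Kim, Kim, and Choi (2018). Only $v$ needs a small infinity norm. This is why Eq. 4 requires nothing of the basis $u_1,u_2$, and why nearly parallel points need no separate treatment.

**Lemma 2.** *Let $\|u\|_2=1$, $\|v\|_\infty\le\rho$, and $s\ne0$ in $\mathbb Z_d$. For every $t>0$,*
$$\mathbb P\big[|u^\top DS^sDv|>t\big]\le2\exp\big(-t^2/(8\rho^2)\big).$$

*Proof.* Write $u^\top DS^sDv=\sum_jb_j\xi_j\xi_{j+s}$ with $b_j=u_jv_{j+s}$, so that $\sum_jb_j^2\le\rho^2$. The sum has mean zero because $s\ne0$. Flipping $\xi_j$ changes it by at most $a_j=2|b_j|+2|b_{j-s}|$, and $\sum_ja_j^2\le16\sum_jb_j^2\le16\rho^2$. Apply Eq. 2 to the sum and to its negative. □

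## References

Barber, R. F., and Kolar, M. 2018. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* 46(6B).

Charikar, M. S. 2002. Similarity estimation techniques from rounding algorithms. In *Proceedings of the ACM Symposium on Theory of Computing (STOC)*.

Dirksen, S., and Stollenwerk, A. 2016. Fast binary embeddings with Gaussian circulant matrices: Improved bounds. arXiv:1608.06498.

Goemans, M. X., and Williamson, D. P. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42(6):1115–1145.

Kim, S.; Kim, J.; and Choi, S. 2018. On the optimal bit complexity of circulant binary embedding. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 32.

Korakitis, A., and Nakos, V. 2026. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289.

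Löwdin, P.-O. 1950. On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *Journal of Chemical Physics* 18(3):365–375.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Oymak, S. 2016. Near-optimal sample complexity bounds for circulant binary embedding. arXiv:1603.03178.

Yi, X.; Caramanis, C.; and Price, E. 2015. Binary embedding: Fundamental limits and fast algorithm. In *Proceedings of the International Conference on Machine Learning (ICML)*.

Yu, F. X.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2014. Circulant binary embedding. In *Proceedings of the International Conference on Machine Learning (ICML)*.

Yu, F. X.; Bhaskara, A.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2015. On binary embedding using circulant matrices. arXiv:1511.06480.

Zou, G., and Vershynin, R. 2026. On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563.
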